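\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm}

\newcommand{\K}[2]{\mathcal{K}(#1,#2)}
\newcommand{\res}[2]{\mathcal{R}(#1,#2)}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Sets of Krylov solvability in the resolvent set]{A characterisation of the sets of Krylov solvability in the resolvent set of a closed operator}
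\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Krylov solvability, closed operator, Banach space, resolvent set, bounded point evaluation, invariant subspace}
\subjclass[2020]{47A10, 47A15, 47A16, 47B01, 65J10}

\begin{document}

\begin{abstract}
Let $A$ be a closed operator with non-empty resolvent set on a complex Banach space, and let $g$ lie in the domain of every power of $A$. For each prescribed spectrum we determine exactly which subsets of the resolvent set occur as the set of $\zeta$ for which $(A-\zeta)f=g$ is Krylov solvable, both in the ambient norm and in the graph norm. The Krylov subspace need not be complemented, and Krylov escape is allowed. We then consider bounded Hilbert space operators whose spectrum is the boundary of its polynomial hull. For these, the number of right-hand sides that can always be treated with common polynomials may be prescribed freely on each hole of the spectrum. In particular, an invertible operator can have the same invariant subspaces as its inverse although the inverse is not a weak limit of polynomials in the operator.
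\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many iterative solvers for linear equations use only the datum and repeated applications of the operator. In infinite dimensions the vectors so produced may stay away from the solution, even for a well-posed problem. This article determines how that failure can depend on a spectral parameter.

Let $A$ be a closed operator on a complex Banach space $X$, and let $g\in C^\infty(A):=\bigcap_k\cD(A^k)$. We study the inverse linear problems
\begin{equation}\label{eq:problem}
(A-\zeta)f=g\,,\qquad \zeta\in\C\,.
\end{equation}
They all have the same \emph{Krylov subspace}
\[\K{A}{g}:=\operatorname{span}\{A^kg\,|\,k\in\N_0\}\,.\]
Write $M$ for its closure in $X$ and $M_V$ for its closure in the graph norm of $A$. Problem \eqref{eq:problem} is \emph{Krylov solvable} if it has a solution in $M$. A solution in $M_V$ is better, since the residuals of its approximants can also be made to vanish. One speaks of \emph{Krylov escape} when $A(M\cap\cD(A))\not\subset M$.

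These notions were developed in Hilbert space by Caruso, Michelangeli and Novati \cite{CMN,CM,C24}. Caruso \cite{C26} carried them to Banach space and proved three theorems. The first links solvability to the so-called Krylov intersection, provided $M_V$ is complemented \cite[Th.~2.6]{C26}. The second says that the resolvent of a bounded operator is a norm limit of polynomials on the unbounded component of $\rho(A)$ \cite[Th.~3.1]{C26}. The third, our point of departure, says that in the absence of Krylov escape, solvability at one point of $\rho(A)$ spreads to the component of that point \cite[Th.~3.5]{C26}.

For bounded operators the last statement is part of the classical theory of ``filling in holes'' of Bram and Scroggs \cite{Bram,Scroggs}; see \cite{DY} for an account. Which holes can be filled was determined for normal operators by Conway and Olin \cite[Th.~9.2]{CO}. A related line of work asks when $A^{-1}$ is a weak limit of polynomials in $A$ \cite{F74,F77,Pacheco}. Krylov solvability of $Af=g$ for every $g$ is necessary for this, and for normal operators it is sufficient by Sarason's reflexivity theorem \cite{Sarason}.

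We replace \cite[Th.~3.5]{C26} by a necessary and sufficient description, valid for every closed operator with $\rho(A)\neq\emptyset$ (Theorems~\ref{th:main} and~\ref{th:converse}). There are two cases. Either the solution lies in $M\setminus M_V$ at \emph{every} point of $\rho(A)$, or the two notions of solvability agree on $\rho(A)$ and fail exactly at the points of an open set $U$ with simply connected components and $\partial U\subset\sigma(A)$. Every such configuration occurs, with any prescribed spectrum. Thus the hypothesis on escape is unnecessary, solvability can propagate from one component of $\rho(A)$ to another, and we identify exactly when it must do so.

We next ask for solvability for all data, and for several data at once. For spectra that are the boundary of their polynomial hull, Theorem~\ref{th:block} shows that the number of data at which solvability first fails can be prescribed independently on each hole. It follows that Krylov solvability for every datum does not make $A^{-1}$ a weak limit of polynomials, even if $A$ and $A^{-1}$ have the same invariant subspaces. We know of no earlier example of this. The recent counterexample to Halmos's inverse problem in \cite{BO} is of a different kind: there the two lattices differ, and the inverse of the transitive operator does belong to its weakly closed algebra.

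The article has two further sections. Section~\ref{sec:structure} contains elementary structural facts, which remove the complement from \cite[Th.~2.6]{C26}, and two examples. Section~\ref{sec:spectral} contains the main results and their proofs, and ends with an extension to points of the spectrum.

\subsection{Notation}

Throughout, $A$ is closed and $g\in C^\infty(A)$. The domain $\cD(A)$ with the graph norm is the Banach space $V$, and $\res{\zeta}{A}=(A-\zeta)^{-1}$. Scalar products are linear in the first entry, and $\|\cdot\|_1$ is the trace norm. The \emph{holes} of a compact set $L\subset\C$ are the bounded components of $\C\setminus L$. The union of $L$ and its holes is the polynomial hull
\[\widehat L=\{z\,|\,|p(z)|\leqslant\max\nolimits_L|p|\text{ for all polynomials }p\}\,.\]
Since $\widehat L\setminus L$ is open,
\begin{equation}\label{eq:hull}
L\subset\intr L'\quad\Longrightarrow\quad\widehat L\subset\intr\widehat{L'}\,.
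\end{equation}
An open set $U\subset\C$, possibly empty, is a \emph{Runge set} if $\widehat L\subset U$ for every compact $L\subset U$. Equivalently, all its components are simply connected.

\section{Structural properties of $\K{A}{g}$ without a topological complement}\label{sec:structure}

As $A:V\to X$ is continuous, $AM_V\subset M$. Division of a polynomial $p$ by $z-\zeta$ gives
\begin{equation}\label{eq:division}
p(A)g-p(\zeta)g\in(A-\zeta)\K{A}{g}\,.
\end{equation}

\begin{definition}\label{def:structure}
For an \emph{algebraic} complement $G$ of $M_V$ in $V$, the \emph{Krylov intersection} is $\mathcal I_G:=M\cap A(G)$. We also set
\[D:=\{x\in M\cap\cD(A)\,|\,Ax\in M\}\,.\]
\end{definition}

An algebraic complement always exists. When $G$ is closed, $\mathcal I_G$ is the Krylov intersection of \cite{C26}. The space $D$ is closed in $V$, and it contains $M_V$ and every solution of \eqref{eq:problem} that lies in $M$.

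\begin{lemma}\label{lem:range}
If $A-\zeta$ has closed range and finite-dimensional kernel, then it maps closed subspaces of $V$ onto closed subspaces of $X$, and
\begin{equation}\label{eq:range}
M=(A-\zeta)M_V+\C g\,.
\end{equation}
\end{lemma}
\begin{proof}
If $Y\subset V$ is a closed subspace, so is $Y+\ker(A-\zeta)$. Since $A-\zeta$ induces an isomorphism of $V/\ker(A-\zeta)$ onto its range, $(A-\zeta)Y$ is closed. Hence the right side of \eqref{eq:range} is a closed subspace of $M$. It contains $\K{A}{g}$ by \eqref{eq:division}.
\end{proof}

\begin{theorem}\label{th:intersection}
Let $g\in C^\infty(A)\cap\ran A$, and let $G$ be any algebraic complement of $M_V$ in $V$.
\begin{itemize}
\item[(i)] If $\mathcal I_G=\{0\}$, then $Af=g$ has a solution in $M_V$.
\item[(ii)] If $A$ is injective with closed range, then $\dim\mathcal I_G=0$ when the solution lies in $M_V$, and $\dim\mathcal I_G=1$ otherwise.
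\end{itemize}
\end{theorem}
\begin{proof}
Part (i) is the argument of \cite{C24,C26}, which does not need continuous projections. Write a solution as $x+y$ with $x\in M_V$ and $y\in G$. Then $Ay=g-Ax\in\mathcal I_G$, so $Ax=g$.

For (ii), \eqref{eq:range} gives $AM_V\subset M\subset\ran A=AM_V\oplus A(G)$, whence $M=AM_V\oplus\mathcal I_G$. By \eqref{eq:range} again, $AM_V$ has codimension $0$ or $1$ in $M$ according as it contains $g$ or not.
\end{proof}

The next fact ties the components of $\rho(A)$ together, because $D$ does not depend on $\zeta$.

\begin{proposition}\label{prop:sandwich}
For every $\zeta\in\rho(A)$,
\begin{equation}\label{eq:sandwich}
M_V\subset D\subset\res{\zeta}{A}M=M_V+\C\,\res{\zeta}{A}g\,.
\end{equation}
\end{proposition}
\begin{proof}
Apply $\res{\zeta}{A}$ to the inclusion $(A-\zeta)D\subset M$ and to \eqref{eq:range}.
\end{proof}

\subsection{Two examples with empty spectrum}

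\begin{example}\label{eg:exceptional}
On $\ell^2=\ell^2(\N_0)$, with the convention $x_{-1}=0$, let $\cD(T)$ consist of those $x$ for which $(kx_{k-1}+c)_{k\geqslant0}\in\ell^2$ for some $c\in\C$. This number $c=c(x)$ is unique, and we set $(Tx)_k=kx_{k-1}+c(x)$. The operator $T$ is bijective, with compact inverse
\[(T^{-1}y)_k=\frac{y_{k+1}-y_0}{k+1}\,.\]
So $T$ is closed and its spectrum consists of eigenvalues. Associate with $x$ the entire function $F_x(z)=\sum_k x_kz^k/k!$. Then
\[F_{(T-\zeta)x}(z)=(z-\zeta)F_x(z)+c(x)e^z\,.\]
If $(T-\zeta)x=0$, evaluation at $z=\zeta$ gives $c(x)=0$, and then $x=0$. Hence $\sigma(T)=\emptyset$.

Take $g=e_0$. As $T^kg=k!\,e_k$, the operator is densely defined and $M=\ell^2$. The functional $c(x)=(Tx)_0$ is continuous in the graph norm and vanishes on $\K{T}{g}$, hence on $M_V$. But $(T-\zeta)f=g$ forces $c(f)=e^{-\zeta}$. Thus the solution lies in $M\setminus M_V$ for every $\zeta\in\C$.
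\end{example}

\begin{example}\label{eg:escape}
Escape is compatible with solvability. With $T$ as above, choose $w\in\ell^2\setminus\cD(T)$. The operator $(Su)_k=u_{k+1}/(k+1)$ is quasi-nilpotent and has kernel $\C e_0$. The triangular operator
\[(u,y)\mapsto(Su,\;u_0w+T^{-1}y)\]
on $\ell^2\oplus\ell^2$ is quasi-nilpotent, and it is injective because $w\notin\ran T^{-1}$. Its inverse $A$ is closed, has empty spectrum, and satisfies $A(0,y)=(0,Ty)$ for $y\in\cD(T)$. For $g=(0,e_0)$ we get $M=\{0\}\oplus\ell^2$, and \eqref{eq:problem} is Krylov solvable for every $\zeta$. However $(0,w)\in M\cap\cD(A)$ and $A(0,w)=(e_0,0)\notin M$.
\end{example}

\section{The spectral description of Krylov solvability}\label{sec:spectral}

We first state the main results with their consequences. They concern the sets
\begin{align*}
\Lambda(A,g)&:=\{\zeta\in\rho(A)\,|\,\res{\zeta}{A}g\in M\}\,,\\
\Lambda_V(A,g)&:=\{\zeta\in\rho(A)\,|\,\res{\zeta}{A}g\in M_V\}\,.
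\end{align*}

\begin{theorem}\label{th:main}
Let $A$ be a closed operator on a complex Banach space with $\rho(A)\neq\emptyset$, and let $g\in C^\infty(A)$. Exactly one of the following holds.
\begin{itemize}
\item[(a)] $\Lambda(A,g)=\rho(A)$ and $\Lambda_V(A,g)=\emptyset$.
\item[(b)] $\Lambda(A,g)=\Lambda_V(A,g)=\rho(A)\setminus U$ for a Runge set $U$ with $\partial U\subset\sigma(A)$.
\end{itemize}
In particular both sets are unions of components of $\rho(A)$. If $A$ is bounded and everywhere defined, then \textup{(b)} holds with $U$ bounded.
\end{theorem}

\begin{theorem}\label{th:converse}
Let $\Sigma\subsetneq\C$ be closed.
\begin{itemize}
\item[(i)] There are a closed, densely defined operator $A$ on a separable Hilbert space, with $\sigma(A)=\Sigma$, and a vector $g\in C^\infty(A)$ for which \textup{(a)} holds.
\item[(ii)] For every Runge set $U$ with $\partial U\subset\Sigma$ there is such a pair for which \textup{(b)} holds with this $U$. If $\Sigma$ is compact and non-empty and $U$ is bounded, then $A$ can be taken bounded.
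\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:propagation}
Let $\Sigma$ be closed, let $\zeta_0,\zeta_1\in\C\setminus\Sigma$, and let $\Omega$ be the component of $\C\setminus\Sigma$ containing $\zeta_1$. The implication
\[\zeta_0\in\Lambda(A,g)\ \Longrightarrow\ \zeta_1\in\Lambda(A,g)\]
holds for all closed $A$ with $\sigma(A)=\Sigma$ and all $g\in C^\infty(A)$ if and only if $\zeta_0\in\widehat L$ for some compact $L\subset\Omega$.
\end{corollary}
\begin{proof}
Suppose that such an $L$ exists and that $\zeta_1\notin\Lambda(A,g)$. Then (b) holds and $\zeta_1\in U$. As $\Omega$ is connected and misses $\partial U$, we have $\Omega\subset U$. So $\zeta_0\in\widehat L\subset U$, and $\zeta_0\notin\Lambda(A,g)$.

Suppose that no such $L$ exists. Exhaust $\Omega$ by compact sets $L_m\subset\intr L_{m+1}$ and put $U=\bigcup_m\widehat{L_m}$. By \eqref{eq:hull} this is a Runge set. It contains $\Omega$ but not $\zeta_0$. Any other component of $\C\setminus\Sigma$ misses $L_m$, so it is contained in $\widehat{L_m}$ or disjoint from it. Hence $\partial U\subset\Sigma$, and Theorem~\ref{th:converse}(ii) gives a pair violating the implication.
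\end{proof}

\begin{remark}
The choice $L=\{\zeta_0\}$ gives \cite[Th.~3.5]{C26} without its hypothesis on escape, which Example~\ref{eg:escape} shows to be a real restriction. Other choices cross the spectrum. If $\sigma(A)$ consists of two concentric circles, solvability at the centre forces solvability on the annulus between them, but not conversely. The implication is lost once a radial segment joining the circles is added to the spectrum.

Case (a) is a second mechanism that crosses the spectrum: a solution in $M\setminus M_V$ at one point of $\rho(A)$ forces Krylov solvability on all of $\rho(A)$. Its self-adjoint prototype is an N-extremal solution of an indeterminate moment problem \cite{Akhiezer}.
\end{remark}

Now let $A$ be bounded on a Hilbert space $\cH$. For $r\in\N\cup\{\infty\}$, let $A^{(r)}$ be the orthogonal sum of $r$ copies of $A$, acting on $\cH^{(r)}$. We call $A$ \emph{$r$-solvable} at $\zeta\in\rho(A)$ if $\zeta\in\Lambda(A^{(r)},\mathbf g)$ for every $\mathbf g=(g_i)\in\cH^{(r)}$. This means that for any such data there are polynomials $p_k$ with
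\[\sum_i\|p_k(A)g_i-\res{\zeta}{A}g_i\|^2\longrightarrow0\,.\]
The property passes to smaller $r$. By Theorem~\ref{th:main} it depends only on the component of $\rho(A)$ containing $\zeta$, and it holds on the unbounded component. For the spectra in the next theorem, which include all Jordan curves, there is no further restriction.

\begin{theorem}\label{th:block}
Let $\Sigma$ be a compact set with $\Sigma=\partial\widehat\Sigma$, whose holes are $\Omega_j$, $j\in I$, where $\emptyset\neq I\subset\N$. Let $J\subset I$, let $n_j\in\N\cup\{\infty\}$ for $j\in J$, and let $\varepsilon>0$. There is a bounded operator $A$ on a separable Hilbert space such that
\begin{itemize}
\item[(i)] $\sigma(A)=\Sigma$, and $A$ differs from a normal operator with spectrum $\Sigma$ by a compact operator of norm less than $\varepsilon$;
\item[(ii)] for $j\in J$, $A$ is $r$-solvable on $\Omega_j$ if and only if $r<n_j$;
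\item[(iii)] for $j\in I\setminus J$, $A$ is $\infty$-solvable on $\Omega_j$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:lattice}
Each of the following occurs for some Hilbert space operator $A$ whose spectrum is the unit circle and which is an arbitrarily small compact perturbation of a unitary operator.
\begin{itemize}
\item[(i)] The problem $Af=g$ is Krylov solvable for every $g$, and $A$ and $A^{-1}$ have the same closed invariant subspaces, but $A^{-1}$ is not in the weak operator closure of the polynomials in $A$.
\item[(ii)] $A^{-1}$ is in the strong operator closure of the polynomials in $A$, but is not the weak limit of any sequence of them.
\end{itemize}
\end{corollary}

\begin{remark}
The solvability in Theorem~\ref{th:block} cannot come from norm approximation as in \cite[Th.~3.1]{C26}. If $\zeta$ lies in a hole, the maximum principle and the spectral mapping theorem give $\|\1-(A-\zeta)p(A)\|\geqslant1$ for every polynomial $p$. Unlike Theorem~\ref{th:converse}, Theorem~\ref{th:block} restricts the spectrum, and we do not determine the possible patterns of $r$-solvability when $\Sigma\neq\partial\widehat\Sigma$.
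\end{remark}

\subsection{Proofs of Theorems~\ref{th:main} and~\ref{th:converse}}

The set $U$ will be the set of analytic bounded point evaluations, a standard tool for subnormal operators \cite{Conway}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $\Lambda$ and $\Lambda_V$ for the two sets. The alternatives exclude each other because $\rho(A)\neq\emptyset$. If $D\neq M_V$, then \eqref{eq:sandwich} forces $D=M_V+\C\,\res{\zeta}{A}g$ for every $\zeta\in\rho(A)$. Hence $\res{\zeta}{A}g\in M\setminus M_V$, which is (a).

Assume now that $D=M_V$. Solutions in $M$ belong to $D$, so $\Lambda=\Lambda_V$. If $\zeta_0\in\Lambda$, then $\res{\zeta_0}{A}M\subset M$ by \eqref{eq:sandwich}. The series $\res{\zeta}{A}=\sum_k(\zeta-\zeta_0)^k\res{\zeta_0}{A}^{k+1}$ therefore shows that $\Lambda$ is open.

Let $U$ be the set of points that have a neighbourhood $O$ and a constant $C$ with
\begin{equation}\label{eq:abpe}
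\sup_O|p|\leqslant C\|p(A)g\|\quad\text{for all polynomials }p\,.
\end{equation}
It is open. Given a compact $L\subset U$, choose a compact $L'\subset U$ with $L\subset\intr L'$. By compactness an estimate \eqref{eq:abpe} holds on $L'$, and hence on $\widehat{L'}$. Thus $\widehat L\subset U$ by \eqref{eq:hull}, and $U$ is a Runge set.

If $\zeta\in\Lambda_V$, choose polynomials with $p_k(A)g\to\res{\zeta}{A}g$ in $V$. Then $q_k=1-(z-\zeta)p_k$ satisfies $q_k(\zeta)=1$ and $q_k(A)g\to0$, so $\zeta\notin U$.

If $\zeta_0\in\rho(A)\setminus\Lambda$, choose a bounded functional $\phi$ that vanishes on $M$ but not at $\res{\zeta_0}{A}g$. By \eqref{eq:division},
\[\phi\big(\res{\zeta}{A}p(A)g\big)=p(\zeta)\,\phi\big(\res{\zeta}{A}g\big)\,,\qquad\zeta\in\rho(A)\,.\]
Near $\zeta_0$ the resolvent is bounded and the last factor is bounded away from zero. Hence $\zeta_0\in U$.

We have shown that $\Lambda=\rho(A)\setminus U$. A point of $\partial U\cap\rho(A)$ would lie in the open set $\Lambda$, which misses $U$. This is impossible, so $\partial U\subset\sigma(A)$ and (b) holds.

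Finally, if $A$ is bounded and everywhere defined, then $M_V=D=M$. Taking $p=z^k$ in \eqref{eq:abpe} and letting $k\to\infty$ gives $|z|\leqslant\|A\|$ on $U$.
\end{proof}

For the converse we couple a multiplication operator to its adjoint by a rank-one corner, as one builds the bilateral shift from the unilateral one. Triangular completions of this kind are known \cite{HLL}, and Hansmann \cite{Hansmann} has recently used a similar one to prescribe spectra of rank-one perturbations.

\begin{proof}[Proof of Theorem~\ref{th:converse}]
Let $\Delta$ be a diagonal operator whose entries are dense in $\Sigma$; it is omitted if $\Sigma=\emptyset$. If $\sigma(A_0)\subset\Sigma$, then $A_0\oplus\Delta$ has spectrum $\Sigma$. The sets $\Lambda$ and $\Lambda_V$ of $(A_0\oplus\Delta,\,g_0\oplus0)$ are those of $(A_0,g_0)$ with $\Sigma$ removed. So (i) follows from Example~\ref{eg:exceptional}. For (ii) with $U=\emptyset$, take $g=0$ and $A=\Delta$, or $A=T$ if $\Sigma=\emptyset$.

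Let $U\neq\emptyset$, and take $H$, $B$ and $\delta_\zeta$ from Lemma~\ref{lem:weight} below. Let $B'$ be the Banach space adjoint of $B$ on the dual Hilbert space $H'$. With $1$ denoting the constant polynomial, define on $H\oplus H'$
\[A_0(x,\phi)=\big(Bx+\phi(1)1,\;B'\phi\big)\,,\qquad\cD(A_0)=\cD(B)\oplus\cD(B')\,,\qquad g_0=(1,0)\,.\]
This is a bounded perturbation of $B\oplus B'$. It is therefore closed and densely defined, and bounded when $U$ is. Since $p(A_0)g_0=(p,0)$, we have $M=H\oplus\{0\}$ and $M_V=\cD(B)\oplus\{0\}$.

If $\zeta\notin\overline U$, both $B-\zeta$ and $B'-\zeta$ are bijective. So $\zeta\in\rho(A_0)$, and $\res{\zeta}{A_0}g_0=((B-\zeta)^{-1}1,0)\in M_V$.

If $\zeta\in U$, the closed range theorem shows that $B'-\zeta$ is onto, with kernel $\C\delta_\zeta$. Consider the equation $(A_0-\zeta)(x,\phi)=(y,\psi)$. Its second component determines $\phi$ up to a multiple of $\delta_\zeta$. Its first component is solvable exactly when $\phi(1)=\delta_\zeta(y)$, and then uniquely. As $\delta_\zeta(1)=1$, there is exactly one solution, so $\zeta\in\rho(A_0)$. Moreover $\res{\zeta}{A_0}g_0=(0,\delta_\zeta)\notin M$.

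Thus $\sigma(A_0)\subset\partial U\subset\Sigma$, and the pair $(A_0\oplus\Delta,\,g_0\oplus0)$ proves (ii).
\end{proof}

The remaining lemma uses a rapidly decaying weight, a classical device in polynomial approximation; compare \cite{Hedberg}.

\begin{lemma}\label{lem:weight}
Let $U\neq\emptyset$ be a Runge set. There are a Hilbert space $H$ in which the polynomials are dense, and a closed operator $B$ with the polynomials as a core and $Bp=zp$, such that
\begin{itemize}
\item[(i)] for $\zeta\in U$, the map $p\mapsto p(\zeta)$ extends to some $\delta_\zeta\in H'$, and $B-\zeta$ is injective with range $\ker\delta_\zeta$;
\item[(ii)] $\C\setminus\overline U\subset\rho(B)$, and $B$ is bounded if $U$ is.
\end{itemize}
\end{lemma}
\begin{proof}
Exhaust $U$ by compact sets $L_m\subset\intr L_{m+1}$, $m\geqslant1$. Let $(\xi_l)$ be a dense sequence in $\C\setminus\overline U$, omitted if that set is empty. Since $\xi_l\notin\widehat{L_k}$, for $l\leqslant k$ there is a polynomial $q_{l,k}$ with $q_{l,k}(\xi_l)=1$ and $|q_{l,k}|\leqslant2^{-k}$ on $L_k$. Let $\mu_m$ be a positive multiple of area measure on $L_m$, so small that $\int|p|^2\,d\mu_m\leqslant2^{-m}$ for the finitely many polynomials $1,z,\dots,z^m$ and $q_{l,k}$, $l\leqslant k<m$. Put $\mu=\sum_m\mu_m$. All polynomials lie in $L^2(\mu)$, and
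\[\|q_{l,k}\|^2\leqslant4^{-k}+2^{-k}\,.\]
Let $H$ be their closure in $L^2(\mu)$. The map $p\mapsto zp$ is a restriction of a closed multiplication operator, and we let $B$ be its closure. It is bounded if $U$ is.

On each compact subset of $U$, the measure $\mu$ dominates a positive multiple of area. The mean value property therefore gives $\max_L|p|\leqslant C_L\|p\|$ for compact $L\subset U$, so $\delta_\zeta$ exists. Let $L\subset U$ be a closed disc with centre $\zeta$ and radius $s$. By the maximum principle $|p|\leqslant s^{-1}C_L\|(z-\zeta)p\|$ on $L$, while $|p|\leqslant s^{-1}|(z-\zeta)p|$ off $L$. Hence $B-\zeta$ is bounded below. Its range is the closure of the polynomials vanishing at $\zeta$, which is $\ker\delta_\zeta$.

The operator $B-\xi_l$ is bounded below by $\dist(\xi_l,U)$. Its closed range contains $1=\lim_k(1-q_{l,k})$ and the polynomials vanishing at $\xi_l$, so it is all of $H$. By the Neumann series, $\rho(B)$ contains the open disc with centre $\xi_l$ and radius $\dist(\xi_l,U)$. These discs cover $\C\setminus\overline U$.
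\end{proof}

\subsection{Proofs of Theorem~\ref{th:block} and Corollary~\ref{cor:lattice}}

The operator will be an orthogonal sum of matrices attached to a forest of subsets of $\Sigma$. Evaluation at a point of a hole is written as a telescoping sum along this forest. With $n_j$ vectors, the $k$-th level of the sum costs $k^{-4/3}$, which is summable. With fewer vectors it costs at least a multiple of $k^{-1}$, which is not.

Placing a prescribed space of matrices in a corner is an idea of Wogen \cite{Wogen}. Families of mutually annihilating idempotents that distinguish functionals of different ranks go back to Larson and Wogen \cite{LW} and Azoff and Shehada \cite{AS}, and Pyshkin \cite{Pyshkin} interprets such examples through flows on graphs. What we add is a way of making such a family carry harmonic measure.

We quote two classical facts about a compact set $L$ with connected complement \cite[Chs.~II and~VI]{Gamelin}.
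\begin{itemize}
\item[(F1)] Real parts of polynomials are uniformly dense in the real continuous functions on $\partial L$ (Walsh--Lebesgue).
\item[(F2)] The harmonic measures of distinct components of $\intr L$ are mutually singular.
\end{itemize}
We use them for $L=\widehat\Sigma$, whose boundary is $\Sigma$ and whose interior has the components $\Omega_j$. Lemmas~\ref{lem:matrices} and~\ref{lem:peak}, needed in the proof, follow it.

\begin{proof}[Proof of Theorem~\ref{th:block}]
For $j\in I$ fix $\zeta_j\in\Omega_j$, and let $\nu_j$ be the harmonic measure of $\Omega_j$ at $\zeta_j$. It is a probability measure on $\Sigma$ without atoms, and $\int p\,d\nu_j=p(\zeta_j)$ for polynomials $p$. By (F2) there are disjoint Borel sets $\Sigma_j\subset\Sigma$ with $\nu_j(\Sigma_j)=1$. Fix also a dense sequence $(y_k)$ of distinct points of $\Sigma$. By Theorem~\ref{th:main}, it suffices to check (ii) and (iii) at the points $\zeta_j$.

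Let $c_1\leqslant c_2\leqslant\cdots$ be the constants of Lemma~\ref{lem:matrices}. Put $t_k=k^{2/3}$ and $b_k=c_1k^{5/3}$. For $j\in J$, let $d_{j,k}$ be the largest integer $d\leqslant\min\{n_j,k\}$ with $c_d\leqslant c_1k^{1/3}$. Then
\begin{equation}\label{eq:parameters}
c_{d_{j,k}}t_k\leqslant c_1k\,,\qquad c_{d_{j,k}}t_k^2\leqslant b_k\,,\qquad\lim_{k\to\infty}d_{j,k}=n_j\,.
\end{equation}

\emph{Step 1: the construction.} Put $K_{j,k}=\emptyset$ if $k<j$ or $j\notin J$. At stage $k=1,2,\dots$ we make the following finitely many choices, in order.
\begin{itemize}
\item[(1)] Choose $0<\eta_k\leqslant\min\{\varepsilon,1\}/(2kb_{k+1})$ so small that every polynomial chosen at an earlier stage oscillates by at most $1/b_{k+1}$ on subsets of $\Sigma$ of diameter at most $\eta_k$.
\item[(2)] For $j\in J$, $j\leqslant k$, choose a finite Borel partition of $\Sigma_j$ into cells of diameter at most $\eta_k$. We require that it refine the partition of stage $k-1$, if there is one, and that each cell be contained in $K_{j,k-1}$ or disjoint from it. The cells of positive $\nu_j$-measure are the \emph{nodes} of type $j$ and level $k$. Nodes of different levels are regarded as different. A node $v\subset K_{j,k-1}$ is a \emph{child}, and its \emph{parent} $v'$ is the node of level $k-1$ containing it. The other nodes are \emph{roots}.
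\item[(3)] In each node $v$ of level $k$ choose a point $\lambda_v$. If $v$ is a child of type $j$, choose also points $\mu_{v,l}\in v$, $1\leqslant l<d_{j,k}^2$. Nodes are uncountable, so we can take all these points distinct from each other, from the earlier ones, and from every $y_m$. Let $Z_k$ consist of the points chosen so far and $y_1,\dots,y_k$.
\item[(4)] For $j\in J$, $j\leqslant k$, choose a compact $K_{j,k}\subset\Sigma_j\setminus Z_k$ with $\nu_j(K_{j,k})\geqslant1-2^{-k}$.
\item[(5)] For $\lambda\in Z_k$, and for $j\in I$ with $j\leqslant k$, choose polynomials $q_{\lambda,k}$ and $\tilde q_{j,k}$, bounded by $2$ on $\Sigma$, with
\begin{align*}
q_{\lambda,k}(\lambda)&=1\,,&|q_{\lambda,k}|&\leqslant(kb_{k+1})^{-1}\ \text{ on }(Z_k\setminus\{\lambda\})\cup\textstyle\bigcup_iK_{i,k}\,,\\
\tilde q_{j,k}(\zeta_j)&=1\,,&|\tilde q_{j,k}|&\leqslant(kb_{k+1})^{-1}\ \text{ on }Z_k\cup\textstyle\bigcup_{i\neq j}K_{i,k}\,.
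\end{align*}
They exist by Lemma~\ref{lem:peak}, applied to the point mass at $\lambda$ and to $\nu_j$ respectively.
\end{itemize}

For a root $v$, let $A_v$ be the $1\times1$ matrix $\lambda_v$. For a child $v$ of type $j$ and level $k$, take the idempotents of Lemma~\ref{lem:matrices} with $d=d_{j,k}$ and $t=t_k$, and set
\[A_v=\lambda_{v'}P_v^-+\lambda_vP_v^++\sum_l\mu_{v,l}Q_{v,l}\,.\]
For such a child, $\sigma(A_v)\subset v'$ has diameter at most $\eta_{k-1}$, and every function $f$ on $\sigma(A_v)$ satisfies
\begin{equation}\label{eq:calculus}
\|f(A_v)\|\leqslant b_k\max_{\sigma(A_v)}|f|\,.
\end{equation}
Let $A$ be the orthogonal sum of all the $A_v$ and of the $1\times1$ blocks $y_k$. Let $N$ be the normal operator obtained by replacing each $A_v$ with $\lambda_v\1$. Clearly $\sigma(N)=\Sigma$.

For a child of level $k$ we have $\|A_v-\lambda_v\1\|\leqslant b_k\eta_{k-1}\leqslant\varepsilon/(2k-2)$. Each level is finite, so $A-N$ is compact and has norm at most $\varepsilon/2$. If $\zeta\notin\Sigma$, every block of $A-\zeta$ is invertible, and all but finitely many of the inverses have norm at most $2/\dist(\zeta,\Sigma)$. Since the $y_k$ are eigenvalues, $\sigma(A)=\Sigma$. This proves (i).

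\emph{Step 2: two strong limits.} For $\lambda\in Z:=\bigcup_kZ_k$, let $P_\lambda$ be obtained by applying the indicator function of $\{\lambda\}$ to each block of $A$. It has finitely many non-zero blocks. Let $\Pi_j$ be the orthogonal projection onto the blocks of type $j$, so that $\Pi_j=0$ if $j\notin J$. We claim that, as $k\to\infty$,
\begin{equation}\label{eq:limits}
q_{\lambda,k}(A)-P_\lambda\to0\,,\qquad(\1-\Pi_j)\tilde q_{j,k}(A)\to0
\end{equation}
strongly, with norms at most $3$.

The block of a child of type $i$ and level at most $k+1$ has spectrum in $Z_k\cup K_{i,k}$. By (5) and \eqref{eq:calculus}, both operators in \eqref{eq:limits} have norm at most $1/k$ on that block. On a child $v$ of level $m\geqslant k+2$ the operator $P_\lambda$ vanishes, because $\lambda\in Z_k$. For such a child, choice (1) at stage $m-1$ and \eqref{eq:calculus} give $\|q(A_v)-q(\lambda_v)\1\|\leqslant1$ for each polynomial $q$ of stage $k$. So $\|q(A_v)\|\leqslant3$. On each $1\times1$ block, both operators are bounded by $2$ and tend to zero by (5). The operators in \eqref{eq:limits} are thus uniformly bounded and tend to zero on each block, which proves the claim.

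For the polynomials $p_{j,k}=(1-\tilde q_{j,k})/(z-\zeta_j)$ we deduce that
\begin{equation}\label{eq:offtype}
(\1-\Pi_j)p_{j,k}(A)\to(\1-\Pi_j)\res{\zeta_j}{A}
\end{equation}
strongly and boundedly. If $j\notin J$, dominated convergence now gives (iii).

\emph{Step 3: fewer than $n_j$ data.} Let $j\in J$ and $r<n_j$, so that $r$ is finite. For vectors $g_i,h_i$ consider $\varphi(S)=\sum_{i=1}^r\langle Sg_i,h_i\rangle$. We claim that for every rational function $f$ without poles on $\Sigma$,
\begin{equation}\label{eq:synthesis}
\varphi(P_\lambda)=0\ \text{ for all }\lambda\in Z\quad\Longrightarrow\quad\varphi(\Pi_jf(A))=0\,.
\end{equation}
In the proof of this claim all nodes have type $j$.

Let $g_{i,v}$ and $h_{i,v}$ be the components in the block of $v$, and put $F_v=\sum_i\langle\,\cdot\,,h_{i,v}\rangle g_{i,v}$. This matrix has rank at most $r$, and $\varphi(\Pi_jS)=\sum_v\tr(F_vS_v)$ for every bounded block diagonal $S$. Let $s_k$ be the sum of $\|F_v\|_1$ over the nodes of level $k$. By the Cauchy--Schwarz inequality $\sum_ks_k\leqslant\sum_i\|g_i\|\|h_i\|<\infty$, and therefore
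\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}ks_k=0\,.
\end{equation}

The point $\mu_{v,l}$ is an eigenvalue of the block $A_v$ only. The hypothesis of \eqref{eq:synthesis} thus gives $\tr(F_vQ_{v,l})=0$. Once $k$ is so large that $d_{j,k}>r$, Lemma~\ref{lem:matrices}(c) and \eqref{eq:parameters} yield
\[|\tr(F_vP_v^-)|\leqslant c_1k\|F_v\|_1\quad\text{for every child $v$ of level }k\,.\]
Let $S_k=\sum_\lambda f(\lambda)P_\lambda$, the finite sum over the points $\lambda_v$ and $\mu_{v,l}$ of the nodes $v$ of level less than $k$. Then $\varphi(S_k)=0$. The block of $S_k$ is $f(A_v)$ on nodes of level less than $k$, is $f(\lambda_{v'})P_v^-$ on children of level $k$, and is zero everywhere else. Hence
\[|\varphi(\Pi_jf(A))|=|\varphi(\Pi_jf(A)-S_k)|\leqslant\|f(A)\|\sum_{m\geqslant k}s_m+c_1ks_k\max_\Sigma|f|\,.\]
Together with \eqref{eq:liminf}, this proves \eqref{eq:synthesis}.

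Now let $\mathbf g\in\cH^{(r)}$ and $\mathbf h\perp\K{A^{(r)}}{\mathbf g}$. Then $\varphi$ vanishes on the polynomials in $A$, and by \eqref{eq:limits} on every $P_\lambda$. Using \eqref{eq:synthesis}, then \eqref{eq:offtype}, then \eqref{eq:synthesis} again,
\begin{align*}
\varphi(\res{\zeta_j}{A})&=\varphi\big((\1-\Pi_j)\res{\zeta_j}{A}\big)\\
&=\lim_k\varphi\big((\1-\Pi_j)p_{j,k}(A)\big)=\lim_k\varphi(p_{j,k}(A))=0\,.
\end{align*}
So $\mathbf h\perp\res{\zeta_j}{A^{(r)}}\mathbf g$, and $A$ is $r$-solvable at $\zeta_j$.

\emph{Step 4: exactly $n_j$ data.} Again all nodes have type $j\in J$. For $k\geqslant j$ let $W_k=\bigcap_{m\geqslant k}K_{j,m}$, so that $\nu_j(W_k)\geqslant1-2^{1-k}$. Give a node $v$ of level $k$ the weight $\theta_v=\nu_j(v\cap W_k)$. The weights on one level sum to at most $1$. As $W_k=K_{j,k}\cap W_{k+1}$, the weight of a node is the sum of the weights of its children. By induction on $k$, every polynomial $p$ satisfies
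\begin{equation}\label{eq:telescope}
\sum_{\substack{v\text{ root}\\\text{level}\leqslant k}}\theta_vp(\lambda_v)+\sum_{\substack{v\text{ child}\\\text{level}\leqslant k}}\theta_v\big(p(\lambda_v)-p(\lambda_{v'})\big)=\sum_{v\text{ of level }k}\theta_vp(\lambda_v)\,.
\end{equation}
The right side tends to $\int p\,d\nu_j=p(\zeta_j)$, since $\eta_k\to0$ and $\nu_j(W_k)\to1$. Taking $p=1$ shows that the weights of all the roots sum to $1$.

We define $\mathbf g,\mathbf h\in\cH^{(n_j)}$ block by block. On a root, put $g_{1,v}=h_{1,v}=\theta_v^{1/2}$. On a child of level $k$, with $d=d_{j,k}\leqslant n_j$, put
\[g_{i,v}=\Big(\frac{\theta_v}{dt_k^2}\Big)^{1/2}(e_i,0,0)\,,\qquad h_{i,v}=\Big(\frac{\theta_v}{dt_k^2}\Big)^{1/2}(0,0,e_i)\,,\qquad1\leqslant i\leqslant d\,.\]
All other components are zero. Then $\|\mathbf g\|^2=\|\mathbf h\|^2\leqslant1+\sum_kk^{-4/3}<\infty$. By Lemma~\ref{lem:matrices}(b), a child $v$ contributes $\theta_v(p(\lambda_v)-p(\lambda_{v'}))$ to $\langle p(A^{(n_j)})\mathbf g,\mathbf h\rangle$. So \eqref{eq:telescope} gives
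\[\langle p(A^{(n_j)})\mathbf g,\mathbf h\rangle=p(\zeta_j)\quad\text{for all polynomials }p\,.\]
Thus $\mathbf h$ is orthogonal to the image of the closed Krylov subspace under $A^{(n_j)}-\zeta_j$, whereas $\langle\mathbf g,\mathbf h\rangle=1$. Hence $A$ is not $r$-solvable at $\zeta_j$ for any $r\geqslant n_j$. This completes (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lattice}]
Take the operator just constructed, with $\Sigma$ the unit circle and $I=J=\{1\}$. Then $N$ is unitary.

For (i) let $n_1=2$. By $1$-solvability at $0$, every closed $A$-invariant subspace is $A^{-1}$-invariant. If $A^{-1}$ were in the weak operator closure of the polynomials, then $A$ would be $2$-solvable at $0$, because closed subspaces are weakly closed. This is excluded by the theorem.

It remains to consider a closed $A^{-1}$-invariant subspace $Y$. Let $g\in Y$, $h\perp Y$ and $\varphi(S)=\langle Sg,h\rangle$. On the circle, $\overline{q_{\lambda,k}}$ is a polynomial in $1/z$ with the same modulus, oscillation and value at $\lambda$ as $q_{\lambda,k}$. Step 2 therefore shows that $P_\lambda$ is also a strong limit of polynomials in $A^{-1}$, so $\varphi(P_\lambda)=0$ for all $\lambda\in Z$. By \eqref{eq:synthesis}, $\varphi(\Pi_1A)=0$. Also $\varphi((\1-\Pi_1)A)=\sum_ky_k\varphi(P_{y_k})=0$. Hence $\langle Ag,h\rangle=0$, and $Y$ is $A$-invariant.

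For (ii) let $n_1=\infty$. To be $r$-solvable at $0$ for all finite $r$ means precisely that $A^{-1}$ lies in the strong operator closure of the polynomials. A sequence $p_k(A)$ converging weakly to $A^{-1}$ would be bounded. Then $p_k(A^{(\infty)})$ would converge weakly to $(A^{(\infty)})^{-1}$, and $A$ would be $\infty$-solvable at $0$, which it is not.
\end{proof}

\begin{lemma}\label{lem:matrices}
There are constants $1\leqslant c_1\leqslant c_2\leqslant\cdots$ with the following property. For $d\in\N$, $m=d^2-1$ and $t\geqslant1$, there are non-zero idempotents $P^-,P^+,Q_1,\dots,Q_m$ on $\C^d\oplus\C^m\oplus\C^d$ such that
\begin{itemize}
\item[(a)] they annihilate one another, their sum is $\1$, and the sum of their norms is at most $c_dt^2$;
\item[(b)] their lower left $d\times d$ blocks satisfy $\tr P^\pm_{31}=\pm dt^2$ and $\tr(Q_l)_{31}=0$;
\item[(c)] if $F$ has rank less than $d$ and $\tr(FQ_l)=0$ for all $l$, then $|\tr(FP^-)|\leqslant c_dt\|F\|_1$.
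\end{itemize}
\end{lemma}
\begin{proof}
The traceless $d\times d$ matrices have a basis of rank-one matrices $u_lw_l$, $1\leqslant l\leqslant m$, with $u_l$ a column and $w_l$ a row. For instance, take $e_ae_b^{\mathsf T}$ for $a\neq b$ and $(e_1+e_a)(e_1-e_a)^{\mathsf T}$ for $a\geqslant2$. Let $W$ be the matrix with rows $w_l$, and put
\[P^-=\begin{pmatrix}\1&0&0\\-tW&0&0\\-t^2\1&0&0\end{pmatrix},\qquad Q_l=\begin{pmatrix}0\\e_l\\tu_l\end{pmatrix}\begin{pmatrix}tw_l&e_l^{\mathsf T}&0\end{pmatrix},\]
and $P^+=\1-P^--\sum_lQ_l$. For $d=1$ the middle summand is absent. Direct multiplication gives $(P^-)^2=P^-$, $Q_lQ_{l'}=\delta_{ll'}Q_l$ and $P^-Q_l=Q_lP^-=0$. Also $P^+_{33}=\1$. This proves (a) for large enough $c_d$. The lower left blocks of $P^-$, $Q_l$ and $P^+$ are $-t^2\1$, $t^2u_lw_l$ and $t^2(\1-\sum_lu_lw_l)$, which gives (b).

In the proof of (c), implied constants depend only on $d$. Every block of $P^-$ and $Q_l$ other than the lower left one is $O(t)$. So $\tr(FQ_l)=0$ implies $\tr(F_{13}u_lw_l)=O(\|F\|_1/t)$. Write $F_{13}=\gamma\1+F_0$ with $F_0$ traceless. Then $\tr(F_{13}u_lw_l)=\tr(F_0u_lw_l)$. The trace pairing is non-degenerate on traceless matrices, so $\|F_0\|=O(\|F\|_1/t)$. The rank assumption makes $F_{13}$ singular. Hence $-\gamma$ is an eigenvalue of $F_0$, and $|\gamma|\leqslant\|F_0\|$. It follows that
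\[\tr(FP^-)=-t^2d\gamma+O(t\|F\|_1)=O(t\|F\|_1)\,.\]
Finally, enlarge the constants to make them non-decreasing.
\end{proof}

The last lemma is a form of Forelli's lemma; see \cite[Ch.~II]{Gamelin}.

\begin{lemma}\label{lem:peak}
Let $\Sigma=\partial\widehat\Sigma$, and let $\nu$ be a probability measure on $\Sigma$ with $\int p\,d\nu=p(\zeta)$ for all polynomials $p$. Let $K\subset\Sigma$ be compact with $\nu(K)=0$, and let $0<\delta\leqslant1$. Then there is a polynomial $q$ with $q(\zeta)=1$, $|q|\leqslant2$ on $\Sigma$, and $|q|\leqslant\delta$ on $K$.
\end{lemma}
\begin{proof}
By regularity of $\nu$ and Urysohn's lemma, there is a continuous $u\leqslant0$ on $\Sigma$ with $u=\log(\delta/2)$ on $K$ and $\int u\,d\nu\geqslant-1/10$. By (F1) there is a polynomial $p$ with $|\operatorname{Re}p-u|\leqslant1/10$ on $\Sigma$. Integrating against $\nu$ gives $\operatorname{Re}p(\zeta)\geqslant-1/5$. The entire function $e^{p-p(\zeta)}$ equals $1$ at $\zeta$, and its modulus on $\Sigma$ is at most $e^{u+3/10}<\frac32e^u$. Take for $q$ one of its Taylor polynomials about $\zeta$ of sufficiently high degree.
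\end{proof}

\subsection{Points of the spectrum}

Solvability also propagates through parts of the spectrum, where no resolvent is available. Let $\Phi(A)\supset\rho(A)$ be the open set of those $\zeta$ for which $A-\zeta$ has closed range and finite-dimensional kernel. We use the following stability theorem \cite[Ch.~IV, Sect.~5]{Kato}. If $B$ is closed and $B-\zeta$ is Fredholm on a connected open set $\Omega$, then the dimensions of its kernel and cokernel are constant off a set with no accumulation point in $\Omega$, and on that set both are larger.

\begin{proposition}\label{prop:fredholm}
Let $A$ be closed, let $g\in C^\infty(A)$, and let $\Omega$ be a component of $\Phi(A)$. If \eqref{eq:problem} has a solution in $M$ for one $\zeta\in\Omega$, then it has one for every $\zeta\in\Omega$ outside a set of eigenvalues of $A$ with no accumulation point in $\Omega$. The same holds with $M_V$ in place of $M$.
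\end{proposition}

\begin{remark}
Here $\rho(A)$ may be empty. The exceptional set is needed already for $A=0$ on $\C$. The finiteness of the kernel cannot be dropped either, as the following instance of Rota's model \cite{Rota} shows. On $\ell^2(\N_0^2)$ let $Ae_{k,l}=e_{k-1,l}$, with $e_{-1,l}=0$, and let $g=\sum_k2^{-k}e_{k,k}$. Then $A-\zeta$ is onto for $|\zeta|<1$. The vectors $A^kg$ are orthogonal, with norms $2^{-k}\|g\|$, so $A|_M$ is half the unilateral shift. Hence \eqref{eq:problem} is Krylov solvable exactly when $|\zeta|>1/2$.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:fredholm}]
Let $Y=D$ in the first case and $Y=M_V$ in the second. In both cases we are looking for solutions in $Y$. The restriction $B=A|_Y$ is a closed, densely defined operator on $M$. For $\zeta\in\Omega$, Lemma~\ref{lem:range} shows that $B-\zeta$ has closed range and that $M=\ran(B-\zeta)+\C g$. Thus $B-\zeta$ is Fredholm, and \eqref{eq:problem} has a solution in $Y$ exactly when $B-\zeta$ is onto. If this happens at one point of $\Omega$, the stability theorem shows that it happens off a set with no accumulation point in $\Omega$. At each exceptional point $\ker(B-\zeta)\neq\{0\}$, so $\zeta$ is an eigenvalue of $A$.
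\end{proof}

\end{document}
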